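# Exact Bayes Optimality of Randomized Straddle Algorithms for Level Set Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Level set estimation (LSE) seeks the region in which an expensive function exceeds a threshold. The randomized straddle algorithm is known to have expected loss $O(\sqrt{\gamma_T/T})$ after $T$ noisy evaluations, where $\gamma_T$ is the maximum information gain. This bound does not say whether another sampling rule could do better, or whether randomizing the confidence parameter gains anything. We answer both questions for Matérn priors of smoothness $\nu$ on $[0,1]^d$.

For $d\ge2$ and $\nu>2d/(d+1)$, the unmodified algorithm is asymptotically optimal for the max-value loss among all adaptive policies, in probability and including the leading constant. Its evaluation points become uniformly distributed on the unknown contour. For the average loss, we find the exact asymptotics of both its risk and the optimal Bayes risk, which differ by an explicit geometric factor.

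For $\nu<1$, randomization is strictly beneficial. The randomized straddle attains the optimal order $T^{-2\nu/(\nu+d)}$, whereas every nondecreasing deterministic schedule loses a factor of order at least $(\log T)^{\nu/(\nu+d)}$ for infinitely many $T$.

## 1. Introduction

Many inspection tasks, such as locating the defective part of a material, amount to finding where an unknown function lies above a threshold. When measurements are costly, it is common to model the function by a Gaussian process (GP) and to choose each measurement from the current posterior.

A standard rule is the straddle heuristic of Bryan et al. (2005). It favors points with a large posterior variance and a posterior mean near the threshold, and a confidence parameter $\beta_t$ balances the two. In practice $\beta_t$ is fixed, while in theory it grows like $\log t$. Inatsu et al. (2024) proposed drawing it from the $\chi^2_2$ distribution, and bounded the expected average loss by $O(\sqrt{\gamma_T/T})$.

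However, the same bound holds for uncertainty sampling, which ignores both the observed values and the threshold. It therefore cannot explain why the straddle works, nor distinguish one choice of $\beta_t$ from another. This study determines the actual loss of the straddle and compares it with that of the best adaptive policy.

### 1.1. Related Work

Gotovos et al. (2013) and Bogunovic et al. (2016) bound the max-value loss through $\gamma_T$, following Srinivas et al. (2010). For Matérn kernels, $\gamma_T\asymp T^{d/(2\nu+d)}$ (Janz et al., 2026), so the bound of Inatsu et al. (2024) is $O(T^{-\nu/(2\nu+d)})$. Shekhar and Javidi (2019) analyze a tree-based method using the dimension of the region near the threshold, and Mason et al. (2022) give instance-dependent bounds for functions in a reproducing kernel Hilbert space (RKHS). Bect et al. (2019) prove consistency of stepwise uncertainty reduction by martingale arguments. None of these works identifies the asymptotic Bayes risk.

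In active classification over Hölder classes, Minsker (2012) and Locatelli et al. (2017) obtain minimax rates up to logarithmic factors with purpose-built algorithms. With margin parameter one, their exponent equals our exponent $\rho$ below. Their lower bounds concern worst-case functions and do not apply to a given prior.

The randomization comes from Takeno et al. (2023). Takeno et al. (2024) show that GP-UCB with a constant confidence parameter can have linear regret, and Theorem 4.4 is an LSE counterpart of that result.

Our central argument adapts the duality between the log-determinant and the maximal variance of a design (Kiefer and Wolfowitz, 1960; Wynn, 1970). Here the design space is a random hypersurface that the algorithm must discover. We also use spectral calculations from kriging (Stein, 1999), local times (Berman, 1969), and low-rank approximation of Gram matrices as in Janz et al. (2026).

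### 1.2. Contribution

- For smooth priors, we find the exact asymptotic max-value loss of the best adaptive policy. The straddle attains it for every unbounded confidence sequence of subpolynomial growth, including the randomized one.
- We prove that the straddle's evaluation points equidistribute on the true contour.
- We find the exact asymptotic average loss of the randomized straddle and of the best policy. For the planar Matérn-$3/2$ model used on real data by Inatsu et al. (2024), both have order $T^{-3/4}$. Their bound gives $T^{-3/10}$.
- For rough priors, we prove that the randomized straddle has the optimal order and that no nondecreasing deterministic schedule does.

## 2. Preliminary

Let $\mathcal X=[0,1]^d$, fix $\theta\in\mathbb R$, and put $H^*=\{x\in\mathcal X:f(x)\ge\theta\}$. In round $t$, a policy selects $x_t\in\mathcal X$ and observes $f(x_t)$ plus independent $N(0,s^2)$ noise, where $s>0$. It may use past observations, independent randomness and the budget $T$. It finally returns a set $\hat H_T$. We assume that its losses are measurable, and write $\mathcal F_t$ for the history after round $t$.

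**Gaussian Process Model.** The function $f$ is a centered GP on $\mathbb R^d$ with the unit-variance Matérn kernel $k(x,x')=\int e^{i\omega\cdot(x-x')}S_d(\omega)\,d\omega$, where
$$
S_j(\omega)=A_j(\lambda^2+|\omega|^2)^{-\nu-j/2},\qquad A_j=\frac{\lambda^{2\nu}\Gamma(\nu+j/2)}{\pi^{j/2}\Gamma(\nu)},\qquad \lambda>0 .
$$
Its restriction to a $j$-dimensional affine subspace has spectral density $S_j$. Given $\mathcal F_t$, the process is Gaussian with the usual posterior mean $\mu_t$ and variance $\sigma_t^2$.

We treat two cases:

- the **smooth case**, $d\ge2$ and $\nu>2d/(d+1)$, which includes all $\nu\ge2$ and, in the plane, $\nu=3/2$;
- the **rough case**, $d\ge1$ and $0<\nu<1$.

Put
$$
\bar\nu=\min(\nu,1),\qquad D=d-\bar\nu,\qquad \rho=\frac{2\nu}{2\nu+D}\in(0,1).
$$

In the smooth case, $D=d-1$ and the contour $\mathcal C=\{x\in\mathcal X:f(x)=\theta\}$ is almost surely empty or a $C^1$ hypersurface (Lemma A.6). We write $dS$ for surface measure and $|\mathcal C|$ for its area. With $V_D$ the volume of the unit ball of $\mathbb R^D$, define
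$$
\kappa=\int_{\mathbb R^D}\Big(\frac{|\omega|^{2\nu+D}}{A_D}+\frac{(2\pi)^D}{s^2}\Big)^{-1}d\omega
=V_D\,\frac{\pi(1-\rho)}{\sin\pi\rho}\,A_D^{1-\rho}\Big(\frac{s^2}{(2\pi)^D}\Big)^{\rho}.
$$

## 3. Straddle Algorithms

### 3.1. Level Set Estimation

**Definition 3.1.** After $t$ observations, the estimated set is $H_t=\{x\in\mathcal X:\mu_t(x)\ge\theta\}$.

This is the estimator of Inatsu et al. (2024), with the index shifted by one.

### 3.2. Acquisition Function

**Definition 3.2.** Let $(\beta_t)$ be a positive sequence, independent of $f$ and the noise. The *straddle* selects a maximizer $x_t$ of
$$
a_{t-1}(x)=\max\{\beta_t^{1/2}\sigma_{t-1}(x)-|\mu_{t-1}(x)-\theta|,\,0\}.
$$
It is the *randomized straddle* if the $\beta_t$ are i.i.d. $\chi^2_2$.

Ties may be broken by any rule available to a policy, so the original heuristic is included.

We call $(\beta_t)$ **admissible** if, almost surely, it is unbounded and $\beta_t\le t^{o(1)}$. We call it **logarithmic** if $\beta_t=c_t+\chi_t$, where the $\chi_t$ are zero or i.i.d. $\chi^2_2$, and the deterministic numbers $c_t\ge0$ satisfy
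$$
(2d+2)\log t-O(1)\le c_t=O(\log t).
$$
The $\chi_2^2$ sequence and all logarithmic sequences are admissible. The sequence that Inatsu et al. (2024, Algorithm 3) propose for the max-value loss is logarithmic.

One variant is needed for the average loss.

**Definition 3.3.** A *blockwise randomized straddle* divides $\mathcal X$ into equal dyadic cubes $Q_j$ and observes a fixed finite initial design. From these observations it chooses, out of finitely many possibilities, shares $\xi_j>0$ with $\sum_j\xi_j<1$. It then runs the randomized straddle separately on each $Q_j$ for $\lfloor\xi_jT\rfloor$ rounds, starting from the initial data, and returns the union of the estimates.

## 4. Theoretical Analysis

For $H\subset\mathcal X$ and $q\in\{1,2\}$, define
$$
\tilde r(H)=\sup_{x\in H\triangle H^*}|f(x)-\theta|,\qquad r^{(q)}(H)=\int_{H\triangle H^*}|f(x)-\theta|^{q-1}dx,
$$
with $\sup\emptyset=0$. Then $\tilde r$ and $r=r^{(2)}$ are the max-value and average losses of Inatsu et al. (2024), and $r^{(1)}$ is the misclassified volume. Below, $\inf$ ranges over all policies with budget $T$, and $\sim$ means that the ratio tends to one.

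**Theorem 4.1 (Exact optimality).** In the smooth case, put
$$
G=\sqrt{2(1-\rho)\,\kappa\,|\mathcal C|^{\rho}},\qquad \Delta_T=T^{-\rho/2}\sqrt{\log T}.
$$

(a) For every sequence of policies and every $\eta>0$, $\ \mathbb P\big(\tilde r(\hat H_T)<(1-\eta)G\Delta_T\big)\to0$.

(b) For the straddle with any admissible sequence, $\tilde r(H_T)/\Delta_T\to G$ in probability.

(c) For the straddle with any logarithmic sequence,
$$
\mathbb E\,\tilde r(H_T)\sim\inf\mathbb E\,\tilde r(\hat H_T)\sim\mathbb E[G]\,\Delta_T .
$$

Thus planning ahead, or knowing the budget, gives no first-order improvement over the straddle. The next theorem describes the design that achieves this.

**Theorem 4.2 (Limiting design).** In the smooth case, run the straddle with an admissible sequence. Almost surely on $\{\mathcal C\neq\emptyset\}$, the measure $T^{-1}\sum_{t\le T}\delta_{x_t}$ converges weakly to the normalized surface measure on $\mathcal C$.

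**Theorem 4.3 (Average loss).** In the smooth case, let $q\in\{1,2\}$ and $p=q\rho/2$, and put $\mathsf c_1=\sqrt{2/\pi}$ and $\mathsf c_2=1/2$. The randomized straddle satisfies
$$
\mathbb E\,r^{(q)}(H_T)\sim \mathsf c_q\kappa^{q/2}\;\mathbb E\Big[|\mathcal C|^{p}\int_{\mathcal C}\frac{dS}{|\nabla f|}\Big]\,T^{-p},\tag{4.1}
$$
and the optimal Bayes risk satisfies
$$
\inf\mathbb E\,r^{(q)}(\hat H_T)\sim \mathsf c_q\kappa^{q/2}\;\mathbb E\Big[\Big(\int_{\mathcal C}\frac{dS}{|\nabla f|^{1/(1+p)}}\Big)^{1+p}\Big]\,T^{-p}.\tag{4.2}
$$
Both constants are positive and finite, and the first is strictly larger. Blockwise randomized straddles come arbitrarily close to the second.

The gap is the gap in Hölder's inequality. An error of a given size misclassifies more volume where $f$ is flat, so the best policy samples more densely there.

We next ask what randomization contributes.

**Theorem 4.4 (Bounded parameters).** In both cases, if $(\beta_t)$ is bounded by a constant, then $\mathbb E\,r(H_T)$ is bounded away from zero.

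**Theorem 4.5 (Benefit of randomization).** Consider the rough case, where $\rho=2\nu/(\nu+d)$.

(a) There are $c,C>0$ such that, for large $T$, the randomized straddle satisfies
$$
cT^{-\rho}\le\inf\mathbb E\,r(\hat H_T)\le\mathbb E\,r(H_T)\le CT^{-\rho}.
$$

(b) For every nondecreasing deterministic sequence $(\beta_t)$, the straddle satisfies
$$
\limsup_{T\to\infty}\frac{\mathbb E\,r(H_T)}{T^{-\rho}(\log T)^{\rho/2}}>0 .
$$

The proofs are in the appendix. In the smooth case they rest on three facts:

1. No design makes the variance small along the whole contour.
2. Observations near the contour carry a limited amount of information.
3. The straddle samples near the contour, and eventually each of its evaluations is at least as informative as any evaluation on the estimated contour.

The constants in the first two facts match. The third then forces the straddle to attain both bounds.

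In the rough case, a monotone schedule must grow like $\log t$ to correct early mistakes. It then samples a band that is too wide by a factor $\sqrt{\log t}$. The $\chi^2_2$ sequence corrects the same mistakes through rare large values, at a summable cost.

## 5. Conclusion

For smooth Matérn priors, the straddle is asymptotically optimal for the max-value loss, and its randomized version is within an explicit factor of optimal for the average loss. For rough priors, the randomized version has the optimal order and no nondecreasing deterministic schedule does.

The results have three limitations. First, they are asymptotic, and assume a known kernel and exact maximization of the acquisition function. Second, they do not cover $1\le\nu\le2d/(d+1)$, or $d=1$ with $\nu\ge1$. Third, for the unshifted $\chi_2^2$ sequence, max-value optimality is proved in probability but not in expectation.

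## References

- Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.
- Bect, J., Bachoc, F. and Ginsbourger, D. (2019). A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*, 25.
- Berman, S. M. (1969). Local times and sample function properties of stationary Gaussian processes. *Trans. Amer. Math. Soc.*, 137.
- Bogunovic, I., Scarlett, J., Krause, A. and Cevher, V. (2016). Truncated variance reduction: A unified approach to Bayesian optimization and level-set estimation. *NeurIPS*.
- Bryan, B. et al. (2005). Active learning for identifying function threshold boundaries. *NeurIPS*.
- Burkholder, D. L., Davis, B. J. and Gundy, R. F. (1972). Integral inequalities for convex functions of operators on martingales. *Sixth Berkeley Symposium*.
- Gotovos, A., Casati, N., Hitz, G. and Krause, A. (2013). Active learning for level set estimation. *IJCAI*.
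- Inatsu, Y., Takeno, S., Kutsukake, K. and Takeuchi, I. (2024). Active learning for level set estimation using randomized straddle algorithms. arXiv:2408.03144.
- Janz, D., Akhavan, A. and Tsybakov, A. B. (2026). Maximum effective dimension and information gain. arXiv:2608.24450.
- Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.*, 12.
- Locatelli, A., Carpentier, A. and Kpotufe, S. (2017). Adaptivity to noise parameters in nonparametric active learning. *COLT*.
- Mason, B. et al. (2022). Nearly optimal algorithms for level set estimation. *AISTATS*.
- Minsker, S. (2012). Plug-in approach to active learning. *JMLR*, 13.
- Shekhar, S. and Javidi, T. (2019). Multiscale Gaussian process level set estimation. *AISTATS*.
- Srinivas, N., Krause, A., Kakade, S. and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*.
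- Stein, M. L. (1999). *Interpolation of Spatial Data*. Springer.
- Takeno, S., Inatsu, Y. and Karasuyama, M. (2023). Randomized Gaussian process upper confidence bound with tighter Bayesian regret bounds. *ICML*.
- Takeno, S., Inatsu, Y. and Karasuyama, M. (2024). Regret analysis for randomized Gaussian process upper confidence bound. arXiv:2409.00979.
- Wynn, H. P. (1970). The sequential generation of D-optimum experimental designs. *Ann. Math. Statist.*, 41.

# Appendix

## A. Auxiliary Results

Write
$$
b_t=\beta_t^{1/2},\quad m_t=|\mu_t-\theta|,\quad e_t=f-\mu_t,\quad \hat\sigma_t=\sigma_{t-1}(x_t),\quad \epsilon_T=T^{-\rho/2},\quad u_j=2^{-j\nu}.
$$
The symbols $\mathbb E_t,\mathbb P_t$ denote conditioning on $\mathcal F_t$, and $\|\cdot\|_2$ is the $L^2(\mathbb P)$ norm. Positive constants $c,C$ may change between lines. In statements about a fixed path in the smooth case, they may depend on $f$.

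Let $Z\sim N(0,1)$ and $\Psi_q(z)=\mathbb E[(Z-z)^{q-1}\mathbf 1\{Z>z\}]$, so that $\int_{\mathbb R}\Psi_q(|z|)\,dz=\mathsf c_q$. The posterior expected loss of $H_t$ at a point is
$$
\ell_t=\sigma_t^{q-1}\Psi_q(m_t/\sigma_t).
$$
The opposite label replaces $m_t$ by $-m_t$ and costs at least as much. Hence $H_t$ minimizes $\mathbb E_t r^{(q)}$, and $\int\ell_t$ is a supermartingale.

### A.1. Variances and Information

For positive semidefinite $\mathbf K$, let $\mathcal I(\mathbf K)=\log\det(\mathbf I+s^{-2}\mathbf K)$. We use these standard facts:

- $\mathcal I$ is monotone and subadditive, and $\mathcal I(c\mathbf K)\le c\,\mathcal I(\mathbf K)$ for $c\ge1$.
- $\mathcal I(\mathbf K)$ is at most the sum of its values on the diagonal blocks of $\mathbf K$.
- If $\operatorname{rank}\mathbf K\le N$, then $\mathcal I(\mathbf K)\le N\log(1+\operatorname{tr}\mathbf K/(s^2N))\le s^{-2}\operatorname{tr}\mathbf K$.
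- $\operatorname{Cov}(\sum_iY_i)\preceq\sum_iw_i^{-1}\operatorname{Cov}(Y_i)$ for positive weights with $\sum_i w_i\le1$.

Let $\mathcal T$ be a finite set of rounds with Gram matrix $\mathbf K_{\mathcal T}$. Discarding observations increases variances, so the chain rule gives
$$
\sum_{t\in\mathcal T}\log(1+\hat\sigma_t^2/s^2)\le\mathcal I(\mathbf K_{\mathcal T}).\tag{A.1}
$$

For $\varphi(x)=\int e^{i\omega\cdot x}\hat\varphi(\omega)\,d\omega$, the RKHS norm is $\|\varphi\|_k^2=\int|\hat\varphi|^2/S_d$. The posterior covariance is the reproducing kernel of the quadratic form $\mathcal E(\varphi)=\|\varphi\|_k^2+s^{-2}\sum_{i\le t}\varphi(x_i)^2$. Therefore
$$
\operatorname{Var}_t\Big(\sum_jc_jf(z_j)\Big)=\sup_{\varphi\ne0}\frac{(\sum_jc_j\varphi(z_j))^2}{\mathcal E(\varphi)}.\tag{A.2}
$$
Taking a smooth bump of radius $h\le1$ gives
$$
\sigma_t^{-2}(x)\le C\big(h^{-2\nu}+\#\{i\le t:|x_i-x|\le h\}\big).\tag{A.3}
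$$

**Lemma A.1.** On a ball of radius $r\le\sqrt d$ we can write $f=P+R$, where $P$ is a polynomial of degree at most $\lfloor\nu\rfloor$, jointly Gaussian with $f$, and $\mathbb ER(x)^2\le Cr^{2\nu}$. If $\nu>1$, then also $\mathbb E|\nabla R(x)|^2\le Cr^{2\nu-2}$.

*Proof.* In the spectral representation of $f$, let $P$ be the Taylor polynomial at the center of the part with $|\omega|\le1/r$. The spectral multiplier of $R$ is at most $C\min\{(r|\omega|)^{\lfloor\nu\rfloor+1},1\}$ in modulus. That of $r\nabla R$ is at most $C\min\{(r|\omega|)^{\lfloor\nu\rfloor+1},r|\omega|\}$. Integrate their squares against $S_d\le A_d|\omega|^{-2\nu-d}$. ∎

### A.2. Evaluations Near the Threshold

This subsection covers both cases. Let $V(w)$ be the volume of the band $\{x\in\mathcal X:|f(x)-\theta|\le w\}$. Let $N_i(w)$ be the number of dyadic cubes of side $2^{-i}$ that meet it.

**Lemma A.2.** We have $\|V(w)\|_2\le Cw$ and $\|N_i(w)\|_2\le C2^{id}(w+2^{-i\bar\nu})$. As $w\to0$, $V(w)/(2w)$ converges in $L^2$ to a variable $\Lambda$ with $\mathbb E\Lambda>0$.

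*Proof.* On $\mathcal X$ we have $1-k(z,z')\asymp|z-z'|^{2\bar\nu}$. So the density of $(f(z),f(z'))$ is at most $C|z-z'|^{-\bar\nu}$, which is integrable because $\bar\nu<d$. Thus $\mathbb E[V(w)V(w')]/(4ww')$ is bounded, and it converges as $w,w'\to0$ by dominated convergence. This gives the claims about $V$, with $\mathbb E\Lambda$ equal to the standard normal density at $\theta$.

Take two cubes of side $r=2^{-i}$ with centers $z\ne z'$. Orthonormalize $(f(z),f(z'))$ to obtain $\zeta\sim N(0,\mathbf I_2)$, and write $f=\zeta_1\varphi_1+\zeta_2\varphi_2+\tilde f$ with $\tilde f$ independent of $\zeta$. On either cube, the $\varphi_j$ oscillate by at most $Cr^{\bar\nu}$. By Dudley's bound, $\tilde f$ oscillates by at most $r^{\bar\nu}Y$, where $Y$ is independent of $\zeta$ and $\|Y\|_2\le C$.

Suppose both cubes meet the band and $n\le|\zeta|<n+1$. Given $Y$, this confines $\zeta$ to a set of area at most $C(w+r^{\bar\nu}(n+1+Y))^2|z-z'|^{-\bar\nu}$, on which its density is at most $e^{-n^2/2}$. Summing over $n$ bounds the probability by $C(w+r^{\bar\nu})^2|z-z'|^{-\bar\nu}$. In the same way, a single cube meets the band with probability at most $C(w+r^{\bar\nu})$. Summing over all pairs of cubes gives the claim. ∎

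**Lemma A.3.** For every policy and $u\le1$, at most $Cu^{-2-d/\nu}$ rounds have $\hat\sigma_t>u$. For $b\ge1$, the count
$$
n_j(b)=\#\{t:\ u_{j+1}<\hat\sigma_t\le u_j,\ m_{t-1}(x_t)\le b\hat\sigma_t\}
$$
satisfies $\|n_j(b)\|_2\le Cu_j^{-2/\rho}\big(1+b\,u_j^{1-\bar\nu/\nu}\big)$.

*Proof.* Take any $n$ rounds with $\hat\sigma_t>u_{j+1}$, whose points occupy $N_i$ dyadic cubes of level $i$. We first prove the deterministic inequality
$$
y:=nu_j^2\le C\sum_{i\le j}(1+j-i)N_i.\tag{A.4}
$$

Let $L=j+j_0$, with $j_0$ a constant. Apply Lemma A.1 on each dyadic cube of level at most $L$, and telescope the polynomials along the cubes containing each point. The level-$i$ difference has covariance matrix $\mathbf K_i$ of rank at most $CN_i$ and trace at most $Cnu_i^2$. The last remainder has covariance $\mathbf K_R$ of trace at most $Cnu_L^2$. The Gram matrix is at most $2\mathbf K_R+\sum_{i\le L}2^{L-i+2}\mathbf K_i$, so (A.1) gives
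$$
cy\le C4^{-j_0\nu}y+C\sum_{i\le L}N_i\log\big(1+C^{1+L-i}y/N_i\big).
$$
Apply $N\log(1+By/N)\le N\log(1+B/\delta)+\delta y$ with $\delta=\delta_02^{i-L}$. For $j_0$ large and $\delta_0$ small, the multiples of $y$ are absorbed on the left. Since $N_i\le CN_j$ for $j<i\le L$, we obtain (A.4). The first claim follows from $N_i\le2^{id}$.

For the second claim we use the $L^2$ form of a convexity inequality of Burkholder et al. (1972). Let $I_t$ indicate the rounds counted by $n_j(b)$, and let $Y_t=I_t\mathbf 1\{|e_{t-1}(x_t)|\le\hat\sigma_t\}$. Given $\mathcal F_{t-1}$ and $x_t$, the mean of $Y_t$ is at least $I_t/2$. Hence
$$
\mathbb E\,n_j(b)^2\le2\sum_{t\le t'}\mathbb E[I_tI_{t'}]\le4\sum_{t\le t'}\mathbb E[I_tY_{t'}]\le4\|n_j(b)\|_2\Big\|\sum_tY_t\Big\|_2 ,
$$
and $n_j(b)$ is bounded by the first claim. If $Y_t=1$, then $|f(x_t)-\theta|\le2bu_j$. By (A.4) and Lemma A.2,
$$
u_j^2\|n_j(b)\|_2\le C\sum_{i\le j}(1+j-i)2^{id}(bu_j+2^{-i\bar\nu})\le C2^{jD}\big(1+b\,u_j^{1-\bar\nu/\nu}\big).
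$$
Finally, $u_j^{-2}2^{jD}=u_j^{-2/\rho}$. ∎

**Lemma A.4.** For every infinite run, $\mu_t$ converges almost surely and in mean in $C(\mathcal X)$, and also in $C^1(\mathcal X)$ in the smooth case. For the straddle with an admissible sequence, the limit is $f$ and $\sup\sigma_t\to0$. In the smooth case, the Lipschitz constant $\operatorname{Lip}\sigma_t$ then also tends to zero almost surely.

*Proof.* The first claim is the convergence of the martingale $\mathbb E_tf$ in a separable Banach space. For the straddle, $a_{t-1}(x)\le a_{t-1}(x_t)\le b_t\hat\sigma_t$ gives
$$
\sigma_{t-1}(x)\le\hat\sigma_t+m_{t-1}(x)/b_t\qquad(x\in\mathcal X).\tag{A.5}
$$
Here $\hat\sigma_t\to0$ by Lemma A.3, the $m_t$ are uniformly bounded, and $b_t$ is unbounded. Since $\sigma_t$ decreases, $\sup\sigma_t\to0$, so the limit of $\mu_t$ is $f$.

In the smooth case, $|\sigma_t(x)-\sigma_t(y)|\le\sqrt{\pi/2}\;\mathbb E_t|e_t(x)-e_t(y)|$, so
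$$
\operatorname{Lip}\sigma_t\le C\,\mathbb E_t\|e_t\|_{C^1}.\tag{A.6}
$$
For $t\ge n$, the right side is at most $C\,\mathbb E_t\sup_{t'\ge n}\|e_{t'}\|_{C^1}$, and this supremum is integrable by Doob's inequality. Let $t\to\infty$ and then $n\to\infty$. ∎

The next lemma is where the $\chi_2^2$ distribution enters.

**Lemma A.5.** For $K\ge1$, let $\mathcal N_t=\{x:m_t(x)\le K\sigma_t(x),\ \sigma_t(x)\le K\epsilon_T\}$. Then $\|\int_{\mathcal N_t}\ell_t\|_2\le C_K\epsilon_T^q$. For the randomized straddle,
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\int_{\mathcal X\setminus\mathcal N_t}\ell_t\le\delta(K)\,\epsilon_T^q,
$$
where $\delta(K)$ is finite, does not depend on $T$, and tends to zero as $K\to\infty$.

*Proof.* A point with $m_t+\sigma_t\le w$ lies in the band of width $w$ with posterior probability at least $1/2$. Thus
$$
\operatorname{Vol}\{m_t+\sigma_t\le w\}\le2\,\mathbb E_tV(w).\tag{A.7}
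$$
With Lemma A.2 and $\ell_t\le\sigma_t^{q-1}$, this proves the first claim.

Condition on $\mathcal F_t$ and let $b^2\sim\chi_2^2$. Since $\mathbb P(Z>z)\le e^{-z^2/2}=\mathbb P(b>z)$ for $z\ge0$,
$$
\ell_t(x)\le\mathbb E_b\big[(b\sigma_t(x)-m_t(x))^{q-1}\mathbf 1\{b\sigma_t(x)>m_t(x)\}\big].
$$
This is the comparison used by Inatsu et al. (2024). We now also bound the volume on which the indicator is nonzero.

Put $a^*(b)=\max_x(b\sigma_t-m_t)_+$ and $b'=\sqrt{b^2+1}$. If $b\sigma_t(x)>m_t(x)$, then $a^*(b')\ge(b'-b)\sigma_t(x)\ge\sigma_t(x)/(2b')>0$. Hence
$$
m_t(x)+\sigma_t(x)\le(b+1)\sigma_t(x)\le W(b'):=4b'^2a^*(b').
$$
If also $x\notin\mathcal N_t$, then $b'>K$ or $W(b')>K\epsilon_T$.

Apply (A.7) with $w=W(b')$. The density of $b'^2$ is $e^{1/2}$ times the $\chi_2^2$ density on $[1,\infty)$, so we may replace $b'$ by the next confidence parameter at that cost. In that round, the maximal acquisition value is at most $b\hat\sigma$, and its positivity implies $m\le b\hat\sigma$ at the selected point. With $W_t=4b_t^3\hat\sigma_t$, we obtain
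$$
\mathbb E\int_{\mathcal X\setminus\mathcal N_{t-1}}\ell_{t-1}\le C\,\mathbb E\Big[W_t^{q-1}V(W_t)\,\mathbf 1\big\{b_t\ge1,\ m_{t-1}(x_t)\le b_t\hat\sigma_t,\ \max(b_t,W_t/\epsilon_T)>K\big\}\Big].
$$

Group the rounds $t\le T$ according to $b_t\in[i,i+1)$ and $\hat\sigma_t\in(u_{j+1},u_j]$, and put $y_j=u_j/\epsilon_T$. The number of contributing rounds in a group has $L^2$ norm at most $CiTy_j^{-2/\rho}$ by Lemma A.3. It also has $L^2$ norm at most $Te^{-i^2/4}$ by Minkowski's inequality. Cauchy–Schwarz and Lemma A.2 bound the average in the statement by
$$
C\epsilon_T^q\sum_{i\ge1,\,j\ge0}i^7\,y_j^q\min\{y_j^{-2/\rho},e^{-i^2/4}\}\,\mathbf 1\{\max(2i,32i^3y_j)>K\}.
$$
Since $0<q<2/\rho$, each term is at most $i^7e^{-ci^2}\min(y_j,1/y_j)^c$. The $y_j$ form a geometric sequence, so the sum is bounded and tends to zero as $K\to\infty$, uniformly in $T$. ∎

### A.3. Sharp Bounds Along the Contour

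This subsection concerns the smooth case. Fix $\alpha$ with $(d-1)/(d+1)<\alpha<\min(\nu-1,1)$. By Kolmogorov's criterion, $f$ is almost surely locally $C^{1,\alpha}$.

**Lemma A.6.** Almost every $f$ with $\mathcal C\neq\emptyset$ has the following properties. The gradient does not vanish on $\mathcal C$, $0<|\mathcal C|<\infty$, and boundaries of dyadic cubes carry no surface measure. Moreover, let $g_n\to f$ in $C^1(\mathcal X)$, and put $\mathcal C(g_n)=\{x\in\mathcal X:g_n(x)=\theta\}$.

(a) For large $n$, $\mathcal C(g_n)\neq\emptyset$ and $\operatorname{dist}(x,\mathcal C(g_n))\le C|g_n(x)-\theta|$ on $\mathcal X$.

(b) The surface measure of $\mathcal C(g_n)$ converges weakly to that of $\mathcal C$.

(c) Let $\sigma_n$ be positive functions with $\sup\sigma_n+\operatorname{Lip}\sigma_n\to0$. For fixed $K$,
$$
\int_{\{|g_n-\theta|\le K\sigma_n\}}\sigma_n^{q-1}\Psi_q\Big(\frac{|g_n-\theta|}{\sigma_n}\Big)dx\sim\int_{-K}^K\Psi_q(|z|)\,dz\int_{\mathcal C(g_n)}\frac{\sigma_n^q}{|\nabla g_n|}\,dS .
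$$

Finally, $|\mathcal C|$ and $\int_{\mathcal C}|\nabla f|^{-1}dS=\Lambda$ belong to $L^2$.

*Proof.* We use Bulinskaya's argument (Azaïs and Wschebor, 2009). Cover a $j$-dimensional face of $\mathcal X$, $0\le j\le d$, by $O(r^{-j})$ balls of radius $r$ centered on it, and work on $\{\|f\|_{C^{1,\alpha}}\le L\}$. Suppose a ball contains a point of the face where $f-\theta$ and the tangential gradient both vanish. At its center they are then $O(r^{1+\alpha})$ and $O(r^\alpha)$. Their joint law is nondegenerate, so the total probability is $O(r^{1+\alpha+j\alpha-j})$, which tends to zero by the choice of $\alpha$.

Hence every $z\in\mathcal C$ has a coordinate $i$ with $0<z_i<1$ and $\partial_if(z)\ne0$. Choose a box neighborhood of $z$ in $\mathcal X$ on which $|\partial_if|\ge c$, and such that $f-\theta$ has opposite signs on the two faces normal to direction $i$. Finitely many such neighborhoods cover $\mathcal C$.

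For large $n$, $|g_n-\theta|\ge c$ outside these boxes. Inside each box, every line in direction $i$ meets $\mathcal C(g_n)$ exactly once, and the resulting graphs converge in $C^1$. This proves (a) and (b). These graphs meet $\partial\mathcal X$ in a null set, and the same argument applies to each dyadic cube.

For (c), use a partition of unity and integrate first in direction $i$. On the line through $x\in\mathcal C(g_n)$, the domain of integration lies within $O(\sigma_n(x))$ of $x$. There $\sigma_n$ and $\partial_ig_n$ are constant up to factors $1+o(1)$, uniformly in $x$. Conclude with $dx_{-i}/|\partial_ig_n|=dS/|\nabla g_n|$.

The same calculation gives $V(w)/(2w)\to\int_{\mathcal C}|\nabla f|^{-1}dS$. Also $|\mathcal C|\le C\liminf_i2^{-iD}N_i(0)$. Lemma A.2 and Fatou's lemma give the last claim. ∎

In the next two lemmas, fix such a path $f$ and a sequence $g_n\to f$ in $C^1(\mathcal X)$.

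**Lemma A.7 (Variance lower bound).** Let $U\subset\mathbb R^d$ be open with $a=|\mathcal C\cap U|>0$, and let $\xi>0$. For each $n$, take any design with at most $(\xi+o(1))n$ points in $U$, and let $\sigma$ be its posterior standard deviation. Put $w_n^2=\kappa\,(a/(\xi n))^\rho$.

(a) $\liminf_n w_n^{-q}\int_{\mathcal C(g_n)\cap U}\sigma^q\,dS\ge a$.

(b) For each $\eta>0$ and large $n$, there are at least $c_\eta n^{1-\rho}$ points of $\mathcal C(g_n)$ whose posterior covariance matrix is at least $(1-\eta)w_n^2\mathbf I$.

*Proof.* Let $0<\eta<1/4$. We first construct $\psi\in C_c^\infty(\mathbb R^D\times\mathbb R)$ with $\psi(0)=1$ and
$$
\int|\hat\psi|^2\frac{|\omega|^{2\nu+d}}{A_d}\,d\omega+\frac1{s^2}\sup_{u\in\mathbb R}\int_{\mathbb R^D}\psi(z,u)^2dz\le\frac{1+\eta}\kappa.\tag{A.8}
$$
Write $\omega=(\omega',\omega_d)$, and set $\hat\psi_0(\omega)=F(\omega')\,\Pi(\omega_d\mid\omega')$, where
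$$
F(\omega')=\frac1\kappa\Big(\frac{|\omega'|^{2\nu+D}}{A_D}+\frac{(2\pi)^D}{s^2}\Big)^{-1},\qquad \Pi(\omega_d\mid\omega')=\frac{A_d|\omega|^{-2\nu-d}}{A_D|\omega'|^{-2\nu-D}} .
$$
Both factors are probability densities, so $\psi_0(0)=1$. For $\psi_0$, the first term of (A.8) equals $\int F^2|\omega'|^{2\nu+D}/A_D$. By Plancherel's theorem, the second is at most $s^{-2}(2\pi)^D\int F^2$. These two quantities sum to $1/\kappa$.

Deleting the frequencies $|\omega'|<\delta$ puts $\psi_0$ in the Sobolev space $H^{\nu+d/2}$ and preserves the bound. On that space $C_c^\infty$ is dense, and both $\psi(0)$ and the left side of (A.8) are continuous, by the embedding and trace theorems. Approximating and normalizing gives $\psi$. By convexity, we may average it so that it is radial in $z$.

Let $h=(a/(\xi n))^{1/(2\nu+D)}$, so that $w_n^2=\kappa h^{2\nu}$. For $x\in\mathcal C(g_n)$, let $\varphi_x$ be $\psi$ dilated by $h$, centered at $x$, and rotated so that its last axis points along $\nabla g_n(x)$. Then $h^{2\nu}\|\varphi_x\|_k^2$ tends to the first term of (A.8).

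The normals of $\mathcal C(g_n)$ are equicontinuous. So within any ball of radius $O(h)$, the surface is part of a graph of slope $o(1)$ over a hyperplane. Uniformly in $y\in\mathbb R^d$, this gives
$$
\int_{\mathcal C(g_n)}\varphi_x(y)^2\,dS(x)\le h^D\Big(\sup_u\int\psi(z,u)^2dz+o(1)\Big).
$$

Choose an open set $U'$, with compact closure in $U$, such that $|\mathcal C\cap U'|>(1-\eta)a$. For large $n$, the set $\mathcal G_n=\mathcal C(g_n)\cap U'$ has area at least $(1-\eta)a$, and $\varphi_x$ is supported in $U$ for $x\in\mathcal G_n$. Sum the last display over the design points $y\in U$, and use $\xi nh^D/a=h^{-2\nu}$. We obtain
$$
\frac1{|\mathcal G_n|}\int_{\mathcal G_n}\mathcal E(\varphi_x)\,dS(x)\le(1+3\eta)\,w_n^{-2}.\tag{A.9}
$$
By (A.2), $\sigma^{-2}(x)\le\mathcal E(\varphi_x)$. Jensen's inequality and $\eta\to0$ prove (a).

By (A.9) and Markov's inequality, $\mathcal E(\varphi_x)\le(1+4\eta)w_n^{-2}$ on a subset of $\mathcal G_n$ of area at least $c_\eta$. For a large constant $L$, a maximal $Lh$-separated family $\{z_j\}$ in this subset has at least $c_{\eta,L}h^{-D}\asymp n^{1-\rho}$ points.

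The $\varphi_{z_j}$ have disjoint supports, so only the RKHS inner product contributes to the off-diagonal entries of their $\mathcal E$-Gram matrix. Derivatives of $(\lambda^2h^2+|\omega|^2)^{\nu+d/2}$ up to order $d+1$ are polynomially bounded, uniformly in $h\le1$. Integrating by parts $d+1$ times gives
$$
|\langle\varphi_{z_i},\varphi_{z_j}\rangle_k|\le C_\eta h^{-2\nu}(h/|z_i-z_j|)^{d+1}.
$$
Each off-diagonal row sum is thus at most $C_\eta L^{-d-1}h^{-2\nu}$. For $L$ large, the Gram matrix is at most $(1+5\eta)w_n^{-2}\mathbf I$. Taking $\varphi=\sum_jc_j\varphi_{z_j}$ in (A.2) and renaming $\eta$ proves (b). ∎

**Lemma A.8 (Information upper bound).** Fix $c_0>0$, and put $h=n^{-1/(2\nu+D)}$ and $J=\kappa/(s^2(1-\rho))$. The Gram matrix of any design of at most $n$ points within distance $h^{1+c_0}$ of $\mathcal C$ satisfies
$$
\mathcal I(\mathbf K)\le(1+o(1))\,J\,|\mathcal C|^\rho\,n^{1-\rho}.
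$$

*Proof.* **Step 1: a flat piece.** We show that any $M$ points in a $D$-dimensional cube of side $r\le1$ satisfy
$$
\mathcal I(\mathbf K)\le(1+C\eta)\,J\,r^{D\rho}M^{1-\rho}+C_\eta\log^d(M+2).\tag{A.10}
$$

Let $k_0$ be a smooth positive definite function on $\mathbb R^D$, supported in $\{|z|<\eta\}$, with $k_0(0)=1$. The spectral density $\tilde S$ of $kk_0$ is the convolution of $S_D$ with a Schwartz probability density. Hence $\tilde S(\omega)\sim A_D|\omega|^{-2\nu-D}$ at infinity. Choose $\Omega$ such that $A_D|\omega|^{-2\nu-D}\le(1+\eta)\tilde S(\omega)$ for $|\omega|>\Omega$. Split the $D$-dimensional process into independent parts at frequency $\Omega/r$.

On the cube, the low-frequency part differs from its Taylor polynomial of degree $C_\eta\log(M+2)$ by a remainder of variance at most $1/M$. By the rank and trace bounds, it contributes at most $C_\eta\log^d(M+2)$ to $\mathcal I$.

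Rescale the cube to $[0,1]^D$. The kernel of the high-frequency part is then dominated by $(1+\eta)r^{2\nu}kk_0$. On this cube, $kk_0$ agrees with its periodization of period $L=1+\eta$, whose Fourier coefficients are $(2\pi/L)^D\tilde S(2\pi j/L)$. Put $y=Mr^{2\nu}$. Hadamard's inequality in the Fourier basis bounds the contribution of this part by
$$
\sum_{j\in\mathbb Z^D}\log\Big(1+\frac{(1+\eta)y}{s^2}\Big(\frac{2\pi}L\Big)^D\tilde S\Big(\frac{2\pi j}L\Big)\Big).
$$
By scaling, and differentiation at $z=1$,
$$
(2\pi)^{-D}\int\log\big(1+z(2\pi)^Ds^{-2}A_D|\omega|^{-2\nu-D}\big)\,d\omega=Jz^{1-\rho}.
$$
Comparison with this integral shows that the sum is asymptotic to $L^DJ((1+\eta)y/L^D)^{1-\rho}$ as $y\to\infty$. It is therefore at most $(1+C\eta)Jy^{1-\rho}+C_\eta$ for all $y$. Since $2\nu(1-\rho)=D\rho$, (A.10) follows.

**Step 2: flattening the contour.** Near each point of $\mathcal C$, the set $\{f=\theta\}\subset\mathbb R^d$ is a $C^{1,\alpha}$ graph of slope at most $\eta$ over its tangent plane. By outer regularity and compactness, finitely many such graphs, over open cubes of total $D$-volume at most $(1+\eta)|\mathcal C|$, cover $\mathcal C$. Cover the base cubes by $N\le(1+2\eta)|\mathcal C|r^{-D}$ cubes of side $r=h\log^4n$. This divides the graphs into $N$ patches, and we fix a tangent plane for each.

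Assign each design point $x_i$ to a patch containing a nearest point of $\mathcal C$. Project that nearest point, along the graph direction, to a point $x_i'$ of the patch's tangent plane. For some $c_1>0$ and large $n$,
$$
|x_i-x_i'|\le h^{1+c_0}+Cr^{1+\alpha}\le h^{1+c_1}.
$$
The points $x_i'$ of one patch lie in a flat cube of side $(1+C\eta)r$. Apply Lemma A.1 on a ball of radius $Cr$ around the patch, and write
$$
f(x_i)=f(x_i')+[P(x_i)-P(x_i')]+[R(x_i)-R(x_i')].
$$
The patch's Gram matrix is at most $1+\eta$ times the covariance of the first term, plus $C_\eta$ times the covariances of the other two. The second term has bounded rank, so it contributes $O(\log n)$ per patch. Over all patches, the third has trace at most $Cnh^{2+2c_1}r^{2\nu-2}=o(n^{1-\rho})$.

Let patch $j$ contain $M_j$ points. By (A.10),
$$
\mathcal I(\mathbf K)\le(1+C\eta)J\sum_{j\le N}r^{D\rho}M_j^{1-\rho}+C_\eta N\log^dn+o(n^{1-\rho}).
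$$
Hölder's inequality bounds the sum by $(Nr^D)^\rho n^{1-\rho}$. Also $N\log^dn=o(n^{1-\rho})$, because $4D>d$. Let $\eta\to0$. ∎

We now combine the two bounds. Put
$$
\mathcal C_t=\mathcal C(\mu_t),\qquad v_t=\max_{\mathcal C_t}\sigma_t^2,\qquad v_t^*=\kappa\,(|\mathcal C|/t)^\rho,
$$
with $v_t=1$ if $\mathcal C_t$ is empty.

**Lemma A.9.** Run the straddle with an admissible sequence. Almost surely on $\{\mathcal C\ne\emptyset\}$, for every $\eta>0$ the set $\{t:v_t>(1+\eta)v_t^*\}$ has asymptotic density zero.

*Proof.* Lemmas A.4, A.6(b) and A.7(a), with $U=\mathbb R^d$, give
$$
v_t\ge(1-o(1))\,v_t^*.\tag{A.11}
$$
For large $t$, the set $\mathcal C_{t-1}$ is nonempty, so $a_{t-1}(x_t)\ge b_t\sqrt{v_{t-1}}>0$. It follows that
$$
\hat\sigma_t^2\ge v_{t-1},\qquad m_{t-1}(x_t)\le b_t\hat\sigma_t.
$$
The variable $e_{t-1}(x_t)/\hat\sigma_t$ is standard normal, so by Borel–Cantelli its modulus is eventually at most $2\sqrt{\log t}$. Lemma A.6(a), applied to $f$, gives $\operatorname{dist}(x_t,\mathcal C)\le t^{o(1)}\hat\sigma_t$. Let all of this hold for $t\ge t_0$.

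Since $\nu>4/3$, we have $(\nu-1)(2\nu+d-1)>1$, which is equivalent to $2+d/\nu<2\nu+D$. Choose $c_0>0$ with $(1+2c_0)(2+d/\nu)<2\nu+D$. Put $h=T^{-1/(2\nu+D)}$ and
$$
\mathcal T=\{t_0\le t\le T:\hat\sigma_t\le h^{1+2c_0}\}.
$$
By Lemma A.3, $\mathcal T$ omits only $o(T)$ rounds. For large $T$, its points lie within $h^{1+c_0}$ of $\mathcal C$. Thus (A.1) and Lemma A.8 give
$$
\sum_{t\in\mathcal T}v_{t-1}\le\sum_{t\in\mathcal T}\hat\sigma_t^2\le(1+o(1))\frac{\kappa|\mathcal C|^\rho T^{1-\rho}}{1-\rho}=(1+o(1))\sum_{t\in\mathcal T}v_{t-1}^* .
$$
Together with (A.11), this yields $\sum_{t\in\mathcal T}(v_{t-1}-v_{t-1}^*)_+=o(T^{1-\rho})$. Each exceptional index contributes at least $\eta v_T^*$, so there are $o(T)$ of them. ∎

The last lemma allows extra observations, which the lower bounds need.

**Lemma A.10.** Run the straddle with an admissible sequence for $n$ rounds, and let $\tau$ minimize $v_t$ over $n/2\le t\le n$. Then add finitely many observations by any policy, and write $\mu^+,\sigma^+,e^+$ for the resulting posterior quantities. In probability,
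$$
\|e^+\|_{C^1}+\sup\sigma^++\operatorname{Lip}\sigma^+\to0 .
$$
On $\{\mathcal C\ne\emptyset\}$, we have $v_\tau\le(1+o(1))v_n^*$, and the set $\mathcal W=\{x:|f(x)-\theta|\le|e^+(x)|\}$ lies within distance $O_P(\Delta_n)$ of $\mathcal C_\tau$.

*Proof.* Jensen's inequality gives $\mathbb E\|e^+\|_{C^1}\le2\,\mathbb E\|e_n\|_{C^1}\to0$. With (A.6) and $\sigma^+\le\sigma_n$, this proves the first claim. The bound on $v_\tau$ follows from Lemma A.9.

For each $t\le n$, take a $1/n$-net of $\mathcal C_t$ with $O(n^d)$ points. Apply the Gaussian tail bound to each $e_t$ on its net, and to $e^+$ on the net of $\mathcal C_\tau$. A union bound and the boundedness of the gradients give $\sup_{\mathcal C_\tau}(|e_\tau|+|e^+|)=O_P(\Delta_n)$.

For $x\in\mathcal W$, let $y$ be a nearest point of $\mathcal C_\tau$. By Lemma A.6(a),
$$
|x-y|\le C\big(|e^+(x)|+|e_\tau(x)|\big)\le C\big(|e^+(y)|+|e_\tau(y)|\big)+o_P(1)|x-y|,
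$$
uniformly in $x$. This proves the last claim. ∎

## B. Proofs

### B.1. Proof of Theorem 4.1

If $\mathcal C=\emptyset$, then $G=0$, and the straddle eventually has zero loss by Lemma A.4. For (a) and (b) we may therefore work on $\{\mathcal C\neq\emptyset\}$.

**Part (a).** Fix $\delta>0$. Before the given policy, run a randomized straddle on the same $f$ for $n=\lfloor\delta T\rfloor$ rounds, with independent noise. The given policy ignores these rounds, but we condition on the pooled data. The contour $\mathcal C^+=\mathcal C(\mu^+)$ lies in $\mathcal W$, so Lemma A.10 gives
$$
\sup_{\mathcal C^+}\sigma^+\le\sqrt{v_\tau}+\operatorname{Lip}(\sigma^+)\,O_P(\Delta_T)=o_P(\Delta_T).\tag{B.1}
$$

Apply Lemmas A.6(b) and A.7(b) along subsequences on which $\mu^+\to f$ almost surely. Outside an event of vanishing probability, we can select from the data $N=\lceil T^{1-\rho}/\log T\rceil$ points $z_j\in\mathcal C^+$ with posterior covariance at least $w^2\mathbf I$, where
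$$
w^2=(1-\delta)\,\kappa\,\Big(\frac{|\mathcal C^+|}{(1+\delta)T}\Big)^{\rho}.
$$
Conditionally, we may write $e^+(z_j)=w\zeta_j+W_j$, where the $\zeta_j$ are i.i.d. standard normal and $(W_j)$ is an independent centered Gaussian vector.

Let $\iota_j=-1$ if $z_j\in\hat H_T$, and $\iota_j=1$ otherwise. These signs are determined by the data. Since $\mu^+(z_j)=\theta$, we have $\tilde r(\hat H_T)\ge\iota_je^+(z_j)$ for every $j$.

Let $j^*$ maximize $\iota_j\zeta_j$. It is conditionally independent of $(W_j)$, so $W_{j^*}=o_P(\Delta_T)$ by (B.1). Hence
$$
\tilde r(\hat H_T)\ge(1-o_P(1))\,w\sqrt{2\log N}-o_P(\Delta_T).
$$
Now $|\mathcal C^+|\to|\mathcal C|$ in probability and $\log N\sim(1-\rho)\log T$. Since $\delta$ is arbitrary, (a) follows.

**Part (b).** Use Lemma A.10 with $n=T$ and no extra observations. Every misclassified point lies in $\mathcal W$, and $\|e_T\|_{C^1}\to0$. Therefore
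$$
\tilde r(H_T)\le\sup_{\mathcal W}|e_T|\le\sup_{\mathcal C_\tau}|e_T|+o_P(\Delta_T).
$$
It suffices to bound $e_T$ on a $1/T$-net of $\mathcal C_\tau$.

Take a grid of side $r=T^{-1/(2\nu+D)}/\log T$. The surface $\mathcal C_\tau$ meets $O(r^{-D})=T^{1-\rho+o(1)}$ of its cubes. Condition on $\mathcal F_T$, and on each such cube use Lemma A.1 to write
$$
e_T=(P-\mathbb E_TP)+(R-\mathbb E_TR).
$$
The second term has standard deviation at most $Cr^\nu=o(\epsilon_T)$, so its maximum over the net is $o_P(\Delta_T)$.

The first term has the form $\langle\mathbf a(x),\zeta\rangle$, with one standard normal vector $\zeta$ of bounded dimension per cube. On $\mathcal C_\tau$ we have $|\mathbf a(x)|\le\sqrt{v_\tau}+Cr^\nu$. By a union bound, the largest $|\zeta|$ is at most $(1+o_P(1))\sqrt{2(1-\rho)\log T}$.

Since $v_\tau\le(1+o(1))v_T^*$, we get $\tilde r(H_T)\le(G+o_P(1))\Delta_T$. Part (a) gives the reverse inequality.

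**Part (c).** The lower bound follows from (a) and Fatou's lemma. By (b), it remains to prove uniform integrability, for which we show $\mathbb E\,\tilde r(H_T)^2\le C\Delta_T^2$.

Given $\mathcal F_T$, the function $f'=2\mu_T-f$ has the same law as $f$. Let $t\le T$. Where $H_t$ and $H_T$ disagree, the pointwise loss of $H_T$ under $f$ is at most that of $H_t$ under $f'$. Hence
$$
\mathbb E\,\tilde r(H_T)^2\le2\,\mathbb E\,\tilde r(H_t)^2.\tag{B.2}
$$

At a point misclassified by $H_t$ we have $|f-\theta|=|e_t|-m_t$. So
$$
\tilde r(H_t)\le a_t(x_{t+1})+\sup_x\big(|e_t(x)|-\sqrt{c_{t+1}}\,\sigma_t(x)\big)_+ .
$$
On a grid of mesh $1/t$, the supremum has second moment at most $Ct^de^{-c_{t+1}/2}\le C/t$. By (A.6), passing from the grid to $\mathcal X$ adds $O(t^{-2}\log(t+1))$.

Choose $B=O(\sqrt{\log T})$ with $\sum_{t\le T}\mathbb E[\beta_t\mathbf 1\{b_t>B\}]\le1$. A round with $b_t\le B$ has $a_{t-1}(x_t)\le B\hat\sigma_t\mathbf 1\{m_{t-1}(x_t)\le B\hat\sigma_t\}$. Since $\nu>1$, Lemma A.3 gives
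$$
\sum_{t\le T}\mathbb E\,a_{t-1}(x_t)^2\le1+B^2\Big(T\epsilon_T^2+\sum_{j:\,u_j>\epsilon_T}u_j^2\,\mathbb E\,n_j(B)\Big)\le CT\Delta_T^2 .
$$
Averaging (B.2) over $1\le t<T$ completes the proof. ∎

### B.2. Proof of Theorem 4.2

Let $\xi$ be a weak limit of the empirical measures along a sequence $T_i$. By Lemma A.9, there are $t_i\sim T_i$ with $v_{t_i}\le(1+o(1))v_{t_i}^*$. The empirical measures along $t_i$ have the same limit.

Let $U$ be open, with $a=|\mathcal C\cap U|>0$ and $|\mathcal C\cap\partial U|=0$. For any $\xi'>\xi(\overline U)$, Lemmas A.6(b) and A.7(a) give $v_{t_i}\ge(1-o(1))\kappa(a/(\xi't_i))^\rho$. Hence $\xi(\overline U)\ge a/|\mathcal C|$.

Shrinking such sets $U$ to an arbitrary closed set shows that $\xi$ dominates the normalized surface measure. Both are probability measures, so they are equal. ∎

### B.3. Proof of Theorem 4.3

**Lower bounds.** Given any policy, add $\lfloor\delta T\rfloor$ randomized straddle rounds as in Section B.1. The risk of the policy is at least $\mathbb E\int\ell^+$, where $\ell^+$ is computed from the pooled posterior. Pass to a subsequence on which the first convergence in Lemma A.10 is almost sure, and fix an outcome with $\mathcal C\ne\emptyset$.

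Divide $\mathcal X$ into equal dyadic cubes $Q_j$. For those with $a_j=|\mathcal C\cap Q_j|>0$, put $\omega_j=\min_{\mathcal C\cap Q_j}|\nabla f|^{-1}$. Along a further subsequence realizing the limit inferior below, the number of points in the interior of $Q_j$, divided by $T$, tends to some $\xi_j$, with $\sum_j\xi_j\le1+\delta$. Lemmas A.6(c) and A.7(a), followed by $K\to\infty$, give
$$
\liminf T^p\!\int\ell^+\ge\mathsf c_q\kappa^{q/2}\sum_j\omega_ja_j^{1+p}\xi_j^{-p}.\tag{B.3}
$$
If some $\xi_j=0$, Lemma A.7 applies with arbitrarily small $\xi$, and both sides are infinite.

By Hölder's inequality, the sum is at least $(1+\delta)^{-p}(\sum_ja_j\omega_j^{1/(1+p)})^{1+p}$. Refine the cubes, apply Fatou's lemma and let $\delta\to0$. This proves the lower bound in (4.2).

For the randomized straddle itself, no extra rounds are needed, and $\xi_j=a_j/|\mathcal C|$ by Theorem 4.2. The sum in (B.3) is then $|\mathcal C|^p\sum_j\omega_ja_j$, which gives the lower bound in (4.1).

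**Upper bound in (4.1).** We prove a localized version. Run the randomized straddle on a dyadic cube $Q$, after a fixed finite initial design generating $\mathcal F_0$. Appendix A applies with $Q$ in place of $\mathcal X$: the initial observations only reduce the variances in (A.1), and add $O(1)$ points in Lemma A.7. Let $r_Q^{(q)}$ be the loss restricted to $Q$, and put
$$
Y_Q=|\mathcal C\cap Q|^p\int_{\mathcal C\cap Q}|\nabla f|^{-1}dS.
$$
This is integrable by Lemma A.6, since $p<1$. We claim that for every $A\in\mathcal F_0$,
$$
\limsup T^p\,\mathbb E\big[\mathbf 1_A\,r_Q^{(q)}(H_T)\big]\le\mathsf c_q\kappa^{q/2}\,\mathbb E[\mathbf 1_AY_Q].\tag{B.4}
$$

Let $t$ be uniform on the integers in $[(1-\eta)T,T)$ and independent of the run. By the supermartingale property, the expectation on the left is at most $\mathbb E[\mathbf 1_A\int_Q\ell_t]$. By Lemma A.5, the part outside $\mathcal N_t$ contributes at most $(1+o(1))\eta^{-1}\delta(K)T^{-p}$.

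By Lemmas A.6(c) and A.9, with probability tending to one,
$$
T^p\int_{\mathcal N_t}\ell_t\le(1+\eta)(1-\eta)^{-p}\,\mathsf c_q\kappa^{q/2}\,Y_Q .
$$
This includes the event $\mathcal C\cap Q=\emptyset$, on which $\mathcal N_t$ is eventually empty. The left side is bounded in $L^2$ by Lemma A.5, so the bound passes to expectations. Letting $T\to\infty$, then $K\to\infty$, then $\eta\to0$ proves (B.4). The case $Q=\mathcal X$ completes (4.1).

**Upper bound in (4.2).** Write $\bar Y_j=\mathbb E[Y_{Q_j}\mid\mathcal F_0]$. Apply (B.4) on each event where the shares take a given value. A blockwise randomized straddle then satisfies
$$
\limsup T^p\,\mathbb E\,r^{(q)}(\hat H_T)\le\mathsf c_q\kappa^{q/2}\,\mathbb E\sum_j\xi_j^{-p}\bar Y_j .
$$
Take $\xi_j$ proportional to $\bar Y_j^{1/(1+p)}$, round up to a fine grid of positive values, and rescale so that the sum is just below one. The expectation on the right becomes arbitrarily close to $\mathbb E(\sum_j\bar Y_j^{1/(1+p)})^{1+p}$.

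Let the initial design be a long segment of a sequence that visits each point of a countable dense set infinitely often. Then $\bar Y_j\to Y_{Q_j}$ almost surely and in $L^1$, so this expectation tends to $\mathbb E(\sum_jY_{Q_j}^{1/(1+p)})^{1+p}$. As the cubes are refined,
$$
\Big(\sum_jY_{Q_j}^{1/(1+p)}\Big)^{1+p}\longrightarrow\Big(\int_{\mathcal C}|\nabla f|^{-1/(1+p)}dS\Big)^{1+p}.
$$
The left side is at most $Y_{\mathcal X}$ by Hölder's inequality, so dominated convergence proves (4.2).

**Strict inequality.** The integrand of the expectation in (4.2) is at most that in (4.1), with equality only if $|\nabla f|$ is constant on $\mathcal C$. The support of the prior in $C^1(\mathcal X)$ contains every smooth function, including $x\mapsto\theta+(x_1-\tfrac12)(1+x_2)$. Near this function the contour is nonempty and $|\nabla f|$ is not constant on it. Hence the constants are positive and different. ∎

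### B.4. Proof of Theorem 4.4

The risk $\mathbb E\,r(H_T)$ is nonincreasing. Suppose that it tends to zero. Since $\sigma\Psi_2(m/\sigma)>0$ for $\sigma>0$, Fatou's lemma shows that almost surely $\sigma_t\to0$ almost everywhere. By Lemma A.4 and continuity, $\mu_t\to f$ uniformly.

Fix a small ball $U\subset\mathcal X$. With positive probability, $f>\theta+2$ on $U$ and $f<\theta$ somewhere. So there are constants $t_0,R$ and an event $E_0$ of positive probability on which, for all $t\ge t_0$, the mean $\mu_t$ takes the value $\theta$ and $1\le m_t\le R$ on $U$. The maximal acquisition value is then positive. Thus, on $E_0$,
$$
t>t_0\ \text{ and }\ x_t\in U\quad\Longrightarrow\quad\hat\sigma_t>1/b_t .\tag{B.5}
$$

So far we have not used boundedness. If $b_t$ is bounded, Lemma A.3 bounds the number of evaluations in $U$. By (A.3), $\sigma_t$ then stays bounded below on the concentric ball of half the radius. This contradicts $\sigma_t\to0$. ∎

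### B.5. Proof of Theorem 4.5

We need two variance estimates for the rough case. First, apply (A.3) with $h$ a large multiple of $u^{1/\nu}$. For small $u$, a point with $\sigma_T(x)\le u$ has at least $cu^{-2}$ design points within distance $h$. Integrating over $x$ gives
$$
\operatorname{Vol}\{\sigma_T\le u\}\le CTu^{2+d/\nu}=Cu\cdot Tu^{2/\rho}.\tag{B.6}
$$

Second, averaging $n$ observations in a ball of radius $h$ predicts $f$ on that ball with mean squared error at most $Ch^{2\nu}+s^2/n$. Hence, for $u\le1$ and $c$ small,
$$
\text{a ball of radius }cu^{1/\nu}\text{ contains }x_t\text{ for at most }Cu^{-2}\text{ rounds with }\hat\sigma_t>u.\tag{B.7}
$$

**Lemma B.1.** For all $c_0,c_1>0$ there is $c_2>0$ such that, for every policy and $u>0$,
$$
\mathbb E\operatorname{Vol}\{|f-\theta|\le u,\ \sigma_T\ge c_0u\}\ge c_1u\quad\Longrightarrow\quad\mathbb E\,r(H_T)\ge c_2u^2.
$$

*Proof.* Fix $x$ with $\sigma=\sigma_T(x)\ge c_0u$, and put $m=m_T(x)$. Up to a change of sign, $y=f(x)-\theta$ has posterior law $N(m,\sigma^2)$, whose log-density has derivative $(m-y)/\sigma^2$. Let $K\ge6c_0^{-2}$.

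If $mu\le K\sigma^2$, this derivative is at most $(K+c_0^{-2})/u$ in modulus on $[-u,u]$. So $\ell_T(x)\ge c_Ku\,\mathbb P_T(|y|\le u)$.

If $mu>K\sigma^2$, then $m\ge6u$, and the derivative is at least $K/(2u)$ on $[-u,3u]$. So $\mathbb P_T(|y|\le u)\le e^{-K}\mathbb P_T(|y|\le3u)$.

The prior probability of $|y|\le3u$ is at most $3u$. Integrating gives $\mathbb E\,r(H_T)\ge c_Ku^2(c_1-3e^{-K})$. Take $K$ large. ∎

**Part (a).** The risk is nonincreasing, so Lemma A.5 with $K=1$ and $q=2$ gives the upper bound.

For the lower bound, take any policy and put $u=(\delta/T)^{\rho/2}$. By (B.6), $\operatorname{Vol}\{\sigma_T\le u\}\le C\delta u$. By Lemma A.2, $\mathbb EV(u)\sim2u\,\mathbb E\Lambda$. For small $\delta$, Lemma B.1 gives $\mathbb E\,r(H_T)\ge cT^{-\rho}$, and no estimator has smaller risk than $H_T$.

**Part (b).** Suppose that the limit superior is zero. Then the risk tends to zero, so (B.5) holds on $E_0$.

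*Step 1: the schedule grows at least logarithmically.* Put $u=1/(1+b_T)$. By monotonicity of the schedule, (B.5), (B.7) and (A.3) give $\sigma_T\ge cu$ on the half-radius ball of $U$, on the event $E_0$. Hence
$$
\mathbb E\,r(H_T)\ge cu\,\Psi_2\big(R/(cu)\big)\ge e^{-C(1+\beta_T)}.
$$
The risk is eventually below $T^{-\rho/2}$, so $\beta_T\ge c\log T$ for large $T$.

*Step 2: such a schedule samples too wide a band.* Now put
$$
B=c_3\sqrt{\log T},\qquad u=(\delta B/T)^{\rho/2},\qquad w=Bu/2 .
$$
Let $\tau$ be the first round with $\hat\sigma_\tau\le u$, and let $A=\{\tau\le T\}$. By (A.3) with $h=1$, $\tau\ge cu^{-2}\ge T^{\rho/2}$ for large $T$. By Step 1, $b_\tau\ge B$ on $A$ if $c_3$ is small.

On $A$, condition on the history just before the observation of round $\tau$, and write $m,\sigma$ for the posterior quantities. By (A.5), $\sigma\le u+m/B$ everywhere. We treat two kinds of points separately.

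- Points with $m\le Bu$ have $\sigma_T\le2u$. By (B.6), their volume is at most $C\delta w$.
- Points with $m>Bu$ have $\sigma\le2m/B$. There the posterior density of $f(x)$ on $[\theta-w,\theta+w]$ is at most $\sigma^{-1}e^{-m^2/(8\sigma^2)}\le Cm^{-1}e^{-B^2/64}$.

At a point of the second kind, $|f(x)-\theta|+u\le3m$ with posterior probability at least $1/2$. So $1/m$ is at most six times the posterior mean of $(|f(x)-\theta|+u)^{-1}$. The prior mean of that variable is $O(\log T)$. Therefore
$$
\mathbb E[\mathbf 1_AV(w)]\le C\delta w+Cw\,e^{-B^2/64}\log T=(C\delta+o(1))\,w .
$$

By Lemma A.2, $V(w)/w-V(u)/u\to0$ in $L^2$, so $\mathbb E[\mathbf 1_AV(u)]\le(C\delta+o(1))u$ as well. For a small fixed $\delta$ and large $T$, it follows that $\mathbb E[\mathbf 1_{A^c}V(u)]\ge u\,\mathbb E\Lambda$.

On $A^c$, every round has $\hat\sigma_t>u$. So (B.7) and (A.3) give $\sigma_T\ge c_0u$ everywhere. Lemma B.1 now yields
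$$
\mathbb E\,r(H_T)\ge cu^2\ge c'\,T^{-\rho}(\log T)^{\rho/2}
$$
for all large $T$. This contradicts the assumption that the limit superior is zero. ∎
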